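# Saturated Formation Control for Target Enclosing: Exact Speed Threshold and Error Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines which maneuvering targets can be enclosed by $n$ unmanned aerial vehicles (UAVs) under saturated linear consensus control, and how large the error can become. The UAVs are planar sampled double integrators without a speed limit. Their graph is connected and undirected, each has an estimate of the target state, and each may use its own stable linear compensator with positive static gain. Let $U$ be the saturation level, $T$ the sampling interval and $\tau$ the smallest lead time of the compensators. For targets whose velocity stays in a disk of radius $\nu$, the error is uniformly ultimately bounded at every level of estimation error if and only if $\nu<U(\tau-3T/2)$. This threshold depends neither on the graph nor on the positive bound imposed on the target's acceleration. Below it, the worst ultimate error caused by estimation errors of size $\eta$ has the exact order $\eta^{2^n}$ as $\eta\to\infty$, so each additional UAV doubles the exponent. For identical proportional-derivative laws that meet an explicit gain condition, two further results hold below the threshold. Small accelerations and estimation errors cause a proportionally small tracking error. In that regime, an exciting reference pattern also makes noise-free range-odometry localization converge in closed loop from every initial state.

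## I. INTRODUCTION

Enclosing a moving target with a team of UAVs requires estimation and control to work together. Without external positioning, relative positions are recovered from ranges and odometry, and the motion of the team has to supply the excitation [1]–[4]. The estimates can be poor for a long time, so the feedback is saturated.

Liu, Zhang, Zhang and Hu [1] combine a recursive least squares estimator (RLSE), a distributed Kalman filter, a rotating pattern and a saturated proportional-derivative (PD) consensus law. They ask how well such a system follows a target of varying velocity. Their answer is an ultimate bound proportional to the sum of an estimation error term and an acceleration term. Its derivation freezes the saturation factor and examines eigenvalues, which does not determine the behavior of the saturated loop. It therefore remains to find out when an ultimate bound exists and how large it is.

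The theory of saturated consensus mostly treats undisturbed agents. Global leader following of continuous-time double integrators was proved in [5]. In discrete time, a single saturated double integrator has square-wave periodic orbits when its normalized gain ratio lies between $1$ and $3/2$ [6]. Sufficient gain conditions for networks are given in [7], periodic orbits of networks in [8], and dynamic protocols in [9].

Persistent disturbances have been studied for a single plant. Finite gain can be achieved for neutrally stable plants [10], whereas the saturated double integrator is not input-to-state stable [11], [12]. The closest result is that of Wang, Saberi, Stoorvogel and Grip [13], which extends [12]. It shows that a linear gain can be designed to keep one continuous-time double integrator bounded under disturbances with bounded integrals. The acceleration of a target of bounded speed is such a disturbance. These works give neither an exact threshold nor an error bound for networks.

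A network is harder than a single plant because its members can oscillate on very different scales, and a small oscillation acts as a measurement error for a large one. This paper handles all scales with one Lyapunov function, the maximum of the shifted energies of all Kron-reduced subnetworks. Kron reduction [14] and available storage [15] are classical tools. The constant $3/2$ and the use of square waves go back to [6], [8]. Under Assumptions 1 and 2 below, the contributions are the following.

1. The exact speed threshold for uniformly bounded tracking is found, for compensators that may differ in gains, delays and filters (Theorem 1). When the lead times are equal, tracking fails above the threshold even with exact measurements and arbitrarily small target acceleration (Theorem 3).
2. Below the threshold, the worst error has order $\eta^{2^n}$ for large estimation errors $\eta$ (Theorems 1 and 2). The lower bound needs only a stationary target and a single UAV with erroneous estimates.
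3. For identical PD laws satisfying a gain condition, the acceleration-proportional bound sought in [1] is proved below the threshold (Theorem 4). For small accelerations and remaining estimation errors, the noise-free RLSE then converges with excitation assumed only of the reference pattern (Theorem 5).

Section II introduces the model and Section III the controllers. Section IV contains the theorems and proofs. Section V evaluates the results for the parameters of [1], and Section VI concludes.

## II. PRELIMINARIES

*Notations:* The Euclidean norm, inner product and planar cross product are written $|x|$, $x\cdot y$ and $x\times y$. Matrices of order $n$ act blockwise on stacks of $n$ planar vectors. The projection onto the disk of radius $U$ is $\pi_U$. A superscript $+$ denotes the next sample, and $(t)_+=\max\{t,0\}$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on the graph, the controller, $T$ and $\nu$. They may change from line to line.

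### A. Graph Theory

The UAVs form the set $\mathcal V=\{1,\dots,n\}$, and the target has index $0$.

**Assumption 1.** The weights $a_{ij}=a_{ji}\ge0$ define a connected graph on $\mathcal V$, and $a_{i0}>0$ for every $i\in\mathcal V$.

This is the assumption of [1] without its requirement of a uniformly weighted circulant graph. Define $L_{ij}=-a_{ij}$ for $i\neq j$ and $L_{ii}=a_{i0}+\sum_{j\in\mathcal V\setminus\{i\}}a_{ij}$. Then $L$ is positive definite, and $b=L\mathbf 1$ has entries $a_{i0}$. For a nonempty $S\subseteq\mathcal V$ with complement $F$, put

$$P=-L_{SF}L_{FF}^{-1},\qquad L^S=L_{SS}+PL_{FS}.$$

The matrix $L^S$ is the Kron reduction of $L$, and it can be computed by eliminating the vertices of $F$ in stages. The following facts are standard [14].

**Lemma 1.** The matrix $P$ is nonnegative, with column sums less than one. The matrix $L^S$ is symmetric positive definite, has nonpositive off-diagonal entries, and satisfies $b^S:=L^S\mathbf 1>0$. For $i\ne j$, one has $L^S_{ij}<0$ if a path with all interior vertices in $F$ joins $i$ to $j$. For every $x$,

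$$L^Sx_S=(Lx)_S+P(Lx)_F,\qquad x\cdot Lx=x_S\cdot L^Sx_S+(Lx)_F\cdot L_{FF}^{-1}(Lx)_F. \tag{1}$$

*Proof.* The matrix $L_{FF}$ is strictly diagonally dominant. Its Neumann series shows that $L_{FF}^{-1}\ge0$, with positive entries on the diagonal and between vertices connected within $F$. This gives the sign statements. From $L_{FS}\mathbf 1+L_{FF}\mathbf 1=b_F$ one gets $P^T\mathbf 1=\mathbf 1-L_{FF}^{-1}b_F<\mathbf 1$. Block elimination gives (1) and positive definiteness. Taking $x=\mathbf 1$ gives $b^S>0$. ∎

### B. System Dynamics and Measurements

The UAVs and the target move in the plane according to

$$p_{i,k+1}=p_{i,k}+Tv_{i,k},\qquad v_{i,k+1}=v_{i,k}+Tu_{i,k}. \tag{2}$$

For some constant vector $\bar v$, unknown to the UAVs, the target satisfies

$$|v_{0,k}-\bar v|\le\nu,\qquad |u_{0,k}|\le U_0, \tag{3}$$

where $0\le\nu<\infty$ and $0\le U_0\le\infty$. When $\bar v=0$, the number $\nu$ is its maximum speed.

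The desired offset of UAV $i$ from the target is any solution $(p_i^*,v_i^*,u_i^*)$ of (2), such as a rotating circular pattern. The enclosing error is $e_i=p_i-p_0-p_i^*$.

On an edge $(i,j)$, let $p_{ij}=p_i-p_j$. The measured relative displacement is $\delta_k=p_{ij,k}-p_{ij,k-1}$, and the measured range is $\ell_k=|p_{ij,k}|$. Then

$$\psi_k:=\tfrac12(\ell_k^2-\ell_{k-1}^2-|\delta_k|^2)=\delta_k\cdot p_{ij,k-1}.$$

The RLSE of [1], [2], with $0<\beta<1$ and $\Gamma_0$ positive definite, is

$$\Gamma_k^{-1}=\beta\Gamma_{k-1}^{-1}+\delta_k\delta_k^T,\qquad \hat p_k=\hat p_{k-1}+\delta_k+\Gamma_k\delta_k(\psi_k-\delta_k\cdot\hat p_{k-1}). \tag{4}$$

**Remark.** The UAVs are subject to no process noise and no speed limit here. A speed bound is postulated in [1], but neither the dynamics nor the control law of that paper enforces it.

## III. SATURATED ENCLOSING CONTROL

At time $k$, UAV $i$ estimates the $i$th components of

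$$\varepsilon^p_k=Le_k,\qquad \varepsilon^v_k=L(e_{k+1}-e_k)/T.$$

These are the weighted sums of its current relative position errors and relative velocity errors. It applies

$$u_{i,k}=u^*_{i,k}-\pi_U\Big(\sum_{l\ge0}\big[k^p_{i,l}\,\varepsilon^p_{i,k-l}+k^v_{i,l}\,\varepsilon^v_{i,k-l}\big]+o_{i,k}\Big),\qquad |o_{i,k}|\le\eta. \tag{5}$$

The term $o_{i,k}$ collects all estimation errors, including those due to occlusion, and is otherwise arbitrary. An initial condition is any past motion that obeys (2), (3) and $|u_i-u_i^*|\le U$.

**Assumption 2.** For every $i$, the scalar coefficients satisfy $\sum_l(1+l^2)(|k^p_{i,l}|+|k^v_{i,l}|)<\infty$ and $g_i:=\sum_lk^p_{i,l}>0$.

This allows delays and all stable rational filters with positive static gain. Define the *lead times* and the *critical speed* by

$$\tau_i=\frac1{g_i}\sum_{l\ge0}\big(k^v_{i,l}-lT\,k^p_{i,l}\big),\qquad \nu^*=U\Big(\min_i\tau_i-\frac{3T}2\Big). \tag{6}$$

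An important special case is the PD law with gains $k_p,k_v>0$ and a delay of $d$ samples,

$$u_{i,k}=u_{i,k}^*-\pi_U\big(k_p\varepsilon^p_{i,k-d}+k_v\varepsilon^v_{i,k-d}+o_{i,k}\big). \tag{7}$$

Its lead time is $\tau=k_v/k_p-dT$. The law of [1] is displayed there with $d=1$ and analyzed with $d=0$.

The object of study is the worst ultimate error

$$\mathcal R(\nu,U_0,\eta)=\sup\ \limsup_{k\to\infty}\ \max_i|e_{i,k}|.$$

The supremum is over all initial conditions, all targets satisfying (3), and all estimation errors bounded by $\eta$.

In all lemmas and proofs, units are chosen so that $T=U=1$. Put $s_i=v_i-v_i^*-\bar v$, $r=v_0-\bar v$ and $\sigma_i=u_i^*-u_i$. Then

$$e_i^+=e_i+s_i-r,\qquad s_i^+=s_i-\sigma_i,\qquad |r|\le\nu,\quad|\sigma_i|\le1. \tag{8}$$

Let $q=Le$ and $w=Ls$. By (8), $\varepsilon^p_{k-l}=q_k-lw_k+O(1+l^2)$ and $\varepsilon^v_{k-l}=w_k+O(1+l)$. Hence (5) becomes

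$$\sigma_i=\pi_1\big(g_iy_i+o_i+O(1)\big),\qquad y_i=q_i+\tau_iw_i. \tag{9}$$

If $e$, $s$ and $r$ stay on one line through the origin, the $O(1)$ term also lies on that line.

## IV. THEORETICAL ANALYSIS

Four lemmas are given first. Lemmas 2 and 3 are energy estimates, and Lemmas 4 and 5 construct large oscillations.

For the energy estimates, fix $\nu<\nu^*$ and put $\theta=\frac12\min\{1,\nu^*-\nu\}$. For nonempty $S$, let $q^S=L^Se_S$ and $w^S=L^Ss_S$, and define

$$x_i^S=q_i^S+(\tau_i-1-\theta)w_i^S,\qquad V_S=\sum_{i\in S}|x_i^S|+\tfrac12s_S\cdot L^Ss_S,\qquad W_i^S=1+|q_i^S|+|w_i^S|^2.$$

Set $V_\emptyset=0$. Thus $V_S$ is the energy of the subnetwork $S$, and $W_i^S$ is the size of its member $i$. In one step of (8), $W_i^S$ grows or shrinks by at most a constant factor.

A transition of $(e_S,s_S)$ under (8) is called an *$H$-step of $S$* if, for every $i\in S$, there is a vector $z_i$ with

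$$\sigma_i\cdot z_i=|z_i|,\qquad |z_i-q_i^S-\tau_iw_i^S|\le H. \tag{10}$$

For any $\xi$, the vector $\xi-\pi_1(\xi)$ is zero or a positive multiple of the unit vector $\pi_1(\xi)$. By (9), every closed-loop transition is therefore an $H$-step of $\mathcal V$ with $H=C(1+\eta)$.

**Lemma 2.** If $S\subsetneq S'\subseteq\mathcal V$, then

$$c\sum_{l\in S'\setminus S}W_l^{S'}-C\le V_{S'}-V_S\le C\sum_{l\in S'\setminus S}W_l^{S'}.$$

*Proof.* Apply Lemma 1 to $L^{S'}$ with $F=S'\setminus S$, and omit the superscript $S'$. By (1), $x_i^S=x_i+\sum_{l\in F}P_{il}q_l+O(|w_F|)$. The quadratic parts of the two energies differ by $\frac12w_F\cdot L_{FF}^{-1}w_F$. This gives the upper bound, and also

$$V_{S'}-V_S\ge\sum_{l\in F}\Big(1-\sum_{i\in S}P_{il}\Big)|q_l|-C|w_F|+c|w_F|^2.$$

The column sums of $P$ are less than one, so the lower bound follows. When $S=\emptyset$, the terms containing $P$ are absent. ∎

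**Lemma 3.** There are constants $c_0,C_0>0$ and $K_0\ge1$ with the following property. Let $S\neq\emptyset$, $H\ge1$ and $K\ge K_0$. Consider $N$ consecutive $H$-steps of $S$, each starting from a state with $W_i^S\ge K^2H^2$ for all $i\in S$. Then

$$V_S(N)-V_S(0)\le-c_0N+C_0H/K.$$

*Proof.* The index $S$ is omitted. Constants do not depend on $H$ or $K$, and $K_0$ is taken large.

*Step 1: dissipation.* Choose unit vectors $\zeta_i$ with $\zeta_i\cdot x_i^+=|x_i^+|$, and put $\Delta_i=|\zeta_i-\sigma_i|$. One has

$$|x_i^+|-|x_i|\le\zeta_i\cdot(x_i^+-x_i),\qquad x_i^+-x_i=w_i-b_ir-(\tau_i-1-\theta)(L\sigma)_i.$$

The quadratic part of $V$ changes by $-\sigma\cdot w+\frac12\sigma\cdot L\sigma$. Replacing $\sigma$ by $\zeta$ in the bounded terms gives

$$V^+-V\le-\sum_i\zeta_i\cdot\big[(\tau_i-\tfrac32-\theta)(L\zeta)_i+b_ir\big]+\sum_iG_i,\qquad G_i=(\zeta_i-\sigma_i)\cdot w_i+C\Delta_i.$$

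Since the $\zeta_i$ are unit vectors,

$$\zeta_i\cdot(L\zeta)_i=b_i+\sum_{j\ne i}|L_{ij}|(1-\zeta_i\cdot\zeta_j)\ge b_i.$$

Moreover $\tau_i-\frac32-\theta\ge\nu+\theta$. With $4c_0=\theta\min_S\sum_ib_i^S$, it follows that

$$V^+-V\le-4c_0+\sum_iG_i. \tag{11}$$

Put $\epsilon=c_0/n$. It suffices to find $c_1>0$ such that, for each $i$ and each block of at most $c_1KH$ consecutive steps,

$$\sum_{\text{block}}(G_i-\epsilon)_+\le CH/K. \tag{12}$$

Indeed, summing (11) and (12) over blocks gives $V(N)-V(0)\le-3c_0N+CN/K^2+CH/K$.

*Step 2: critical steps.* Fix $i$, omit this index, and put $m=|x^+|+|w|$. Since $W\le C(1+m)+m^2$, one has $m\ge KH/2$. By (10),

$$z-x^+=\theta w+O(H), \tag{13}$$

and therefore $|z|+|x^+|\asymp m$. Because $z=|z|\sigma$ and $x^+=|x^+|\zeta$,

$$(\sigma-\zeta)\cdot(z-x^+)=(|z|+|x^+|)(1-\sigma\cdot\zeta)\ge cm\Delta^2.$$

Together with (13), this gives $G\le CH\Delta-cm\Delta^2$. Call a step *critical* if $G>\epsilon$. At a critical step,

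$$\Delta\le CH/m,\qquad G\le CH^2/m,\qquad m\le CH^2,\qquad |w|\ge KH/2. \tag{14}$$

The last inequality follows from the third and $W\ge K^2H^2$.

Suppose that the block contains a critical step. Let $w^\circ$ be the value of $w$ there, and put $\omega=|w^\circ|$. The vector $w$ changes by $O(1)$ per step, so $|w-w^\circ|\le\omega/4$ throughout the block if $c_1$ is small. The component of $x^+$ along $w^\circ$ then increases by at least $\omega/2$ per step. Let $k_0$ be a step of the block at which this component has least modulus. At step $k$, with $j=|k-k_0|$,

$$|x^+|\ge\omega j/4,\qquad m\ge\omega(1+j)/4. \tag{15}$$

By (14), the critical steps with $j<8$ contribute at most $CH^2/\omega$ to (12).

*Step 3: the remaining critical steps.* At a critical step with $j\ge8$, one has $|x^+|\ge|w|$, so $|x^+|\ge m/2$. Then $z\ne0$ by (13), and $\sigma$ is a unit vector. Also $j\le H$, by (14) and (15).

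Let $J=x^+\times w$, and let $J_0$ be its value at $k_0$. In each step $J$ changes by at most a constant times the current value of $m$. By (15), all values of $m$ between $k_0$ and $k$ are at most a constant times its value at $k$. Thus $J=J_0+O(jm)$.

Next, $|x^+\times z|\le|x^+||z|\Delta\le CHm$. By (13), $|J|\le CHm$, and so $|J_0|\le CHm$. With $\Lambda=|J_0|/H$, this and (15) give

$$m\ge c(\Lambda+\omega j).$$

Split $w$ into components parallel and normal to $\zeta$. Since $(\zeta-\sigma)\cdot\zeta=\Delta^2/2$,

$$G\le\tfrac12|w|\Delta^2+\frac{|J|}{|x^+|}\Delta+C\Delta\le\frac{CH^2(\omega+\Lambda)}{m^2}+\frac{CH(1+j)}m.$$

The last term is at most $CH/\omega\le\epsilon$. These steps therefore contribute at most

$$CH^2(\omega+\Lambda)\sum_{j\ge1}(\Lambda+\omega j)^{-2}\le CH^2/\omega$$

to (12). Since $\omega\ge KH/2$, (12) follows. ∎

The next two lemmas do not assume $\nu<\nu^*$.

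**Lemma 4.** Let $U_0>0$, $0\le\rho\le\nu$ and $2D\in\{0,1,2,\dots\}$. Suppose that

$$\varphi:=\tau-\tfrac12-\rho+D/2\in(0,1].$$

Let $\Lambda_j=\Lambda_0+jD$, where $2\Lambda_0+D$ is a large integer. Then (8) has a scalar solution for one UAV, with $|r^+-r|\le\min\{U_0,1\}$, whose future is divided into stages $j=0,1,\dots$. On stage $j$,

$$\sigma=(-1)^j,\qquad \sigma(e+\tau s)\ge\min\{\varphi,1-\varphi\}\Lambda_j-C,\qquad \max|e|\ge\Lambda_j^2/4.$$

Here $C$ may depend on $U_0$ and $D$, but not on $\Lambda_0$.

*Proof.* Give stage $j$ the integer length $N_j=\Lambda_j+\Lambda_{j+1}$, and first take $r=-\rho\sigma$. The variable $x=e+\tau s$ obeys $x^+=x+s-r-\tau\sigma$. At step $k$ of stage $j$, a solution is

$$(-1)^js=\Lambda_j-k,\qquad (-1)^jx=\varphi(\Lambda_j-k)+\tfrac12k(N_j-k).$$

At $k=N_j$ the right sides equal $-\Lambda_{j+1}$ and $-\varphi\Lambda_{j+1}$, so consecutive stages match. The second expression is concave in $k$. It equals $\varphi\Lambda_j$ at $k=0$ and $(1-\varphi)\Lambda_j+O(1)$ at $k=N_j-1$. In the middle of the stage it is $\Lambda_j^2/2+O(\Lambda_j)$.

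Extend the motion into the past with $\sigma=0$ and constant $r$. Finally, replace $r$ by its moving average over $M$ samples. Then $|r^+-r|\le2\rho/M$, while $e$ changes by $O(M)$ uniformly in time. A large fixed $M$ proves the lemma. ∎

A pair of scalar functions $(Z,\sigma)$ on $\mathbb R$, with $\sigma=\pm1$ right-continuous and $Z''=O(1)$, is called an *oscillation of scale $N$* if the switching times of $\sigma$ form a set $\mathcal T$ of integers with consecutive gaps $\asymp N$, and

$$|Z'|\le CN,\qquad \sigma(t)Z(t)\ge cN\operatorname{dist}(t,\mathcal T)-CN. \tag{16}$$

Here $N$ is large and the constants do not depend on it. At $t\in\mathcal T$, using (16) on both sides of $t$ gives $Z(t)=O(N)$, and hence $Z=O(N^2)$ everywhere. Using (16) at a large fixed distance after $t$ gives $\sigma(t)Z'(t)\ge cN$.

**Lemma 5.** Fix $\alpha>0$ and $0\le\bar f<1$. Let $(t_j)_{j\in\mathbb Z}$ have consecutive gaps $\asymp N^2$, and let $\xi_j=O(N^2)$. Let $f$ be piecewise constant, with $|f|\le\bar f$ and $O(1)$ jumps in each $[t_j,t_{j+1}]$. For large $N$ there is an oscillation of scale $N$ with

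$$Z''=-\alpha(\sigma-f),\qquad Z(t_j)=\xi_j+O(N)\quad\text{for all }j.$$

*Proof.* Real switching times are allowed in the first two steps.

*Step 1: free oscillations.* Start at $t_j$ with $Z=\xi_j$ and $Z'=N$, and solve forward and backward with $\sigma=\operatorname{sgn}Z$. The energy $\frac12Z'^2+\alpha(|Z|-fZ)$ is constant between jumps of $f$. At a jump it grows or shrinks by at most the factor $(1+\bar f)/(1-\bar f)$. It is therefore $\asymp N^2$ on $[t_{j-1},t_{j+1}]$, and zeros are crossed at speed $\asymp N$. Between zeros, $|Z|''$ lies in $[-2\alpha,-\alpha(1-\bar f)]$. Hence the zeros have gaps $\asymp N$, and (16) holds.

*Step 2: joining them.* Each $[t_j,t_{j+1}]$ contains an interval of length $\asymp N^2$ on which $f$ is constant. Near its left end, choose an upward zero of the solution started at $t_j$, with speed $v'$. Near its right end, choose an upward zero of the solution started at $t_{j+1}$, with speed $v''$. Let $\Theta\asymp N^2$ be the time between these zeros.

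Consider a loop that leaves $Z=0$ upward with speed $v\asymp N$ and $\sigma=1$. Switch to $\sigma=-1$ on the descent at height $h=O(N)$. The loop returns upward to zero with speed $\tilde v$, where $\tilde v^2=v^2-4\alpha h$. Thus any $\tilde v=v+O(1)$ can be obtained, with the switch within time $O(1)$ of the downward zero. The duration depends continuously on $(v,\tilde v)$ and equals $\gamma v+O(1)$, where $\gamma=4/[\alpha(1-f^2)]$.

Concatenate $M=\lfloor2\Theta/(\gamma(v'+v''))\rfloor\asymp N$ such loops, with speeds

$$v_l=v'+\frac lM(v''-v')+\lambda\min\{l,M-l\},\qquad 0\le l\le M.$$

For $|\lambda|$ at most a small constant, these speeds are $\asymp N$ and have increments $O(1)$. The total duration is $\Theta+\gamma\lambda M^2/4+O(N)$. By continuity it equals $\Theta$ for some such $\lambda$. This joins the two solutions and preserves (16).

*Step 3: integer switching times.* Move each switching time $\vartheta_l$ to an integer $\vartheta_l+d_l$. The resulting change in $Z$ is affine between the modified switches. Let $A_l$ be its affine piece before switch $l$. Across the switch the slope changes by $\pm2\alpha d_l$, and $|A_{l+1}(\vartheta_l)-A_l(\vartheta_l)|=\alpha d_l^2$.

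Starting from $A_0=0$, choose $d_l$ so that the new slope is within $\alpha$ of $-A_l(\vartheta_l)/(\vartheta_{l+1}-\vartheta_l)$. Then

$$|A_{l+1}(\vartheta_{l+1})|\le\alpha(\vartheta_{l+1}-\vartheta_l)+\alpha d_l^2.$$

For large $N$, induction shows that $|A_l(\vartheta_l)|$ is at most $2\alpha$ times the supremum of the gaps, and that the slopes and the $d_l$ are $O(1)$. Proceed in the same way backward in time. Altogether $Z$ changes by $O(N)$, while $Z'$ and the switching times change by $O(1)$. This preserves (16) and gives $Z(t_j)=\xi_j+O(N)$. ∎

### A. The Exact Speed Threshold

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) If $\nu<\nu^*$, then $\mathcal R(\nu,U_0,\eta)\le C(1+\eta)^{2^n}$ for all $U_0$ and $\eta$, with $C$ independent of both.

(b) If $\nu\ge\nu^*$, then for every $U_0>0$ there is a finite $\eta$ with $\mathcal R(\nu,U_0,\eta)=\infty$.

*Proof.* (a) Choose $M_0=C(1+\eta)\ge1$ so that every closed-loop transition is an $M_0$-step of $\mathcal V$. For a large constant $B$, fixed below, put

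$$K=\max\{K_0,C_0B\},\qquad H_j=BM_j,\qquad M_{j+1}=B(KH_j)^2.$$

Let $S\ne\emptyset$ and $j=n-|S|$. At a state $(e_S,s_S)$, define the storage function

$$\tilde V_S=\sup\,[V_S(N)+c_0N].$$

The supremum is over all $N\ge0$ and all sequences of $N$ $H_j$-steps from that state, each step starting with $\min_{i\in S}W_i^S\ge(KH_j)^2$. Lemma 3 gives

$$V_S\le\tilde V_S\le V_S+M_j. \tag{17}$$

Concatenation of sequences shows that any one such step decreases $\tilde V_S$ by at least $c_0$. Set $\tilde V_\emptyset=0$ and

$$\mathcal E=\max_{S\subseteq\mathcal V}\big(\tilde V_S+M_{n-|S|}\big).$$

It will be shown that every closed-loop trajectory satisfies

$$\mathcal E_{k+1}\le\max\{\mathcal E_k-c_0,\ M_n\}. \tag{18}$$

Let $S$ attain the maximum at time $k+1$. If $S=\emptyset$, (18) holds. Otherwise put $j=n-|S|$. Compare $S$ with $\mathcal V$ and with each $S\setminus\{i\}$, using (17). At time $k+1$,

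$$V_{\mathcal V}-V_S\le2M_j,\qquad V_S-V_{S\setminus\{i\}}\ge M_{j+1}-2M_j.$$

Apply Lemma 2 and go back one step. At time $k$ this gives

$$\sum_{l\notin S}W_l^{\mathcal V}\le CM_j,\qquad W_i^S\ge c(M_{j+1}-2M_j)\quad(i\in S),$$

with $c,C$ independent of $B$ and $K$.

By the first inequality and (1), $|q_i^S-q_i|+|w_i^S-w_i|\le CM_j$ for $i\in S$. If $B$ is large, the actual transition is therefore an $H_j$-step of $S$, and the second inequality gives $W_i^S\ge(KH_j)^2$. Hence $\tilde V_S$ decreases by at least $c_0$, which proves (18).

By (18), $V_{\mathcal V}\le\mathcal E\le M_n$ from some time on. The recursion for $M_j$ gives $M_n\le CM_0^{2^n}$. Finally, Lemma 2 with $S=\emptyset$ bounds $q=Le$ by $CM_n$.

(b) Let UAV $i$ have the smallest lead time $\tau$. If $\tau\ge3/2$, apply Lemma 4 with $\rho=\tau-3/2$ and $D=0$. Otherwise take $\rho=0$ and the smallest admissible $D$ with $\varphi>0$. Let UAV $i$ and the target follow the resulting motion along a fixed line.

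For $l\ne i$, prescribe $e_l=h_le_i$, where $h_l=P_{il}\in[0,1)$ comes from Lemma 1 with $S=\{i\}$. Then $(Le)_l\equiv0$. By (8), this motion requires

$$\sigma_l=h_l\sigma_i-(1-h_l)(r^+-r),$$

which has modulus at most one. The law (5) produces it when $o_l=\sigma_l$.

For UAV $i$, one has $y_i=L^{\{i\}}(e_i+\tau s_i)+O(1)$, so $\sigma_iy_i\ge-C$. By (9), the law produces $\sigma_i$ when $o_i$ is a large constant multiple of $\sigma_i$. The size of these estimation errors does not depend on $\Lambda_0$, whereas $\limsup|e_i|\ge\Lambda_0^2/4$. Letting $\Lambda_0\to\infty$ proves (b). ∎

**Remark.** Part (a) involves no eigenvalue of the graph and allows the target to accelerate harder than the UAVs. It also gives bounded errors for a target that stays within a bounded distance of a path satisfying (3), since the deviation can be absorbed into $o_{i,k}$. Only sustained changes of velocity count toward the threshold.

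### B. Amplification of Estimation Errors

The exponent in Theorem 1 cannot be lowered on any graph satisfying Assumption 1.

**Theorem 2.** Let Assumptions 1 and 2 hold. For all sufficiently large $\eta$, there is a closed-loop trajectory with a stationary target, and with $o_{i,k}=0$ for all but one UAV, on which

$$\limsup_{k\to\infty}\max_i|e_{i,k}|\ge c\,\eta^{2^n}.$$

Consequently, if $\nu<\nu^*$, then $\mathcal R(\nu,U_0,\eta)\asymp\eta^{2^n}$ as $\eta\to\infty$.

*Proof.* Number the UAVs by successively removing leaves of a spanning tree. Then every set $\{m,\dots,n\}$ is connected. Put $S_m=\{1,\dots,m\}$.

Take $r=0$ and motion along one line. Suppose that $E''=-\sigma$ on $\mathbb R$, where $\sigma(t)\in\{\pm1\}^n$ switches only at integers. Then

$$e_k=E(k)-\tfrac12E'(k),\qquad s_k=E'(k)$$

solves (8). With $Q=LE$, it has $y_m=Q_m+(\tau_m-\frac12)Q_m'$ at integer times.

Introduce the coordinates $Z_m=(L^{S_m}E_{S_m})_m$. The map $E\mapsto Z$ is triangular and invertible. Eliminating one vertex at a time in Lemma 1 gives

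$$Z_m''=-\alpha_m(\sigma_m-f_m),\qquad Q_m=Z_m-\sum_{l>m}c_{ml}Z_l, \tag{19}$$

where

$$\alpha_m=L^{S_m}_{mm},\qquad f_m=\frac1{\alpha_m}\sum_{l<m}|L^{S_m}_{ml}|\,\sigma_l,\qquad c_{ml}=\frac{|L^{S_l}_{ml}|}{\alpha_l}.$$

Here $|f_m|\le1-b_m^{S_m}/\alpha_m<1$. Also $c_{m,m+1}>0$, because a path within $\{m,\dots,n\}$ joins $m$ to $m+1$.

Let $N_1=N$ be a large integer and $N_{m+1}=\sqrt{N_m}$. Oscillations $(Z_m,\sigma_m)$ of scale $N_m$ are constructed in order. For $m=1$, take $\sigma_1=1$ and $Z_1=\alpha_1t(N-t)/2$ on $[0,N)$, and reverse both signs after every $N$ units of time.

Suppose that the first $m<n$ oscillations are given. Let $t_j$ be the switching times of $\sigma_m$, and put $Y_m=Z_m+(\tau_m-\frac12)Z_m'$. The gaps of $(t_j)$ are $\asymp N_{m+1}^2$, and $f_{m+1}$ has $O(1)$ jumps in each gap. Moreover $Y_m(t_j-\frac12)=O(N_m)$. Lemma 5 therefore gives an oscillation of scale $N_{m+1}$ that satisfies its equation in (19) and

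$$c_{m,m+1}Z_{m+1}(t_j)=Y_m(t_j-\tfrac12)+O(N_{m+1}). \tag{20}$$

It remains to check that the control law produces these inputs. For $m<n$, (19) gives

$$y_m(k)=Y_m(k)-c_{m,m+1}Z_{m+1}(k)+O(N_{m+1}),$$

where $Z_{m+1}=O(N_m)$. If $k$ is farther than a large constant from every $t_j$, then (16) yields $\sigma_my_m\ge N_m$. If $k$ is within that constant of $t_j$, then (20) yields

$$y_m(k)=(k-t_j+\tfrac12)Z_m'(t_j)+O(N_{m+1}).$$

The leading term has the sign of $\sigma_m(k)$ and modulus at least $cN_m$. Thus $\sigma_my_m\ge cN_m$ at every sample. For large $N$, (9) produces $\sigma_m$ with $o_m=0$.

For the last UAV, (16) gives $\sigma_ny_n\ge-CN_n$. Hence (9) produces $\sigma_n$ with $o_n=C'N_n\sigma_n$, for a suitable constant $C'$. Choose the largest $N$ with $C'N^{2^{1-n}}\le\eta$. Since $Z_1=\alpha_1E_1$, the error $|e_1|$ reaches $cN^2\asymp\eta^{2^n}$ in every half period. ∎

**Remark.** A position offset of order $N$ delays the switches of an oscillation of speed $N$ enough to sustain it. That oscillation has amplitude of order $N^2$, and it serves as the offset for the next UAV. Each UAV thus squares the error it receives.

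### C. Loss of the Target with Exact Measurements

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\eta=0$.

(a) Suppose that all lead times are equal, that $\nu>\nu^*\ge0$, and that $U_0>0$. Then $\mathcal R(\nu,U_0,0)=\infty$. If $\nu>\nu^*+UT/4$, some single trajectory has unbounded error.

(b) Consider (7) with $d\in\{0,1\}$, $k_v\ge k_pT$ and equal weights $a_{i0}$. A target that starts at rest inside a perfect formation can make the error unbounded. It needs speed at most $U(k_v/k_p-T/2)$ and acceleration less than $2U$.

*Proof.* (a) Give all UAVs the same error, taken from Lemma 4. For the first claim use $D=0$ and $\rho$ slightly above $\tau-3/2$. For the second use $D=1/2$ and $\rho$ slightly above $\tau-5/4$. In both cases $0<\varphi<1$. Since $y_i=b_i(e+\tau s)$, (9) saturates with the prescribed sign at every sample when $\Lambda_0$ is large. The error reaches $\Lambda_j^2/4$ on stage $j$, which proves both claims.

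(b) Equal errors remain equal, so a scalar system suffices. Put $\kappa=k_v/k_p\ge1$, $\alpha=k_pa_{10}$ and $x=e+\kappa(s-r)$. Then $\sigma_k=\pi_1(\alpha x_{k-d})$. Let the target obey

$$r_{k+1}=(1-1/\kappa)r_k+\hat r_k/\kappa,\qquad r_0=0,\qquad |\hat r_k|\le\kappa-\tfrac12.$$

Its speed and acceleration satisfy the stated bounds, and $x_{k+1}=x_k+s_k-\kappa\sigma_k-\hat r_k$.

Take $\hat r_0=1/2$, so that $x_1\ne0$. For $k\ge1$ take

$$\hat r_k=\tfrac12\sigma_{k+d}-(\kappa-d)\sigma_k.$$

This value is admissible and is determined at time $k$. For $k\ge1+d$, the variable $X_k=x_{k-d}$ satisfies $X^+=X+s-\sigma/2$.

The function $\Phi(X)=\int_0^X\pi_1(\alpha t)\,dt$ is convex with $\alpha$-Lipschitz derivative. Therefore

$$\Phi(X^+)\ge\Phi(X)+\sigma(X^+-X)+\frac{(\sigma^+-\sigma)^2}{2\alpha}.$$

It follows that the positive quantity $\Phi(X)+s^2/2$ increases by at least $(\sigma^+-\sigma)^2/(2\alpha)$ per step.

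If $e$ were bounded, then $s$ and $X$ would be bounded, and so $\sigma^+-\sigma\to0$. The partial sums of $\sigma$ would be bounded as well, which forces $\sigma\to0$. Then $X\to0$ and $s\to0$, contradicting the monotonicity just proved. ∎

### D. Tracking Error in Terms of Acceleration

**Theorem 4.** Let Assumption 1 hold and use the PD law (7). Let $\lambda_n$ be the largest eigenvalue of $L$. Suppose that $\nu<\nu^*$ and

$$\chi:=k_pT^2\lambda_n\Big[\frac{2\tau/T-1}4+\sum_{m=1}^d(2m+1)\Big(\frac\tau T+m-1\Big)\Big]<1. \tag{21}$$

Then, for all $U_0$ and $\eta$,

$$\mathcal R(\nu,U_0,\eta)\le C\big(U_0+\eta+\eta^{2^n}\big).$$

*Proof.* *Step 1: constant target velocity and exact measurements.* This is an energy argument of the kind used in [6], [7]. Take $r=0$, and put $A=k_pL$ and $\hat y=A(e+\tau s)$. Note that $\tau>3/2$. Expanding the delay with (8) gives

$$\sigma_k=\pi_1(\hat y_k+h_k),\qquad h_k=A\sum_{m=1}^d(\tau+m-1)\sigma_{k-m},$$

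where the projection acts on each UAV separately. Let $\Delta_k=\sigma_{k+1}-\sigma_k$, $\bar\sigma_k=(\sigma_{k+1}+\sigma_k)/2$ and $|x|_A^2=x\cdot Ax$. The function $\Pi_k=\sigma_k\cdot\hat y_k+\frac12|s_{k+1}|_A^2$ is bounded below, and

$$\Pi_{k+1}-\Pi_k=\tfrac12|\sigma_{k+1}|_A^2-(\tau-1)\sigma_{k+1}\cdot A\sigma_k+\Delta_k\cdot\hat y_k.$$

The projection inequality gives $\Delta_k\cdot\hat y_k\le\Delta_k\cdot(\sigma_k-h_k)$. Sum over $0\le k<N$. Up to bounded boundary terms,

$$\sum\Big[\tfrac12|\sigma_{k+1}|_A^2-(\tau-1)\sigma_{k+1}\cdot A\sigma_k\Big]=\sum\Big[-(\tau-\tfrac32)|\bar\sigma_k|_A^2+\tfrac{2\tau-1}8|\Delta_k|_A^2\Big],$$

$$\sum\Delta_k\cdot\sigma_k=-\tfrac12\sum|\Delta_k|^2,\qquad -\sum\Delta_k\cdot A\sigma_{k-m}\le(m+\tfrac12)\sum|\Delta_k|_A^2.$$

The last estimate uses $\sigma_{k-m}=\bar\sigma_k-\frac12\Delta_k-\sum_{l=1}^m\Delta_{k-l}$ and the Cauchy–Schwarz inequality. Consequently,

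$$\Pi_N-\Pi_0\le C-(\tau-\tfrac32)\sum|\bar\sigma_k|_A^2-\tfrac12(1-\chi)\sum|\Delta_k|^2.$$

Thus $\sigma_k\to0$. It follows in turn that $\hat y_k$, $s_k$ and $e_k$ tend to zero.

*Step 2: local exponential stability.* Near zero the loop is linear. Each eigenvalue $\lambda$ of $A$ contributes the characteristic equation

$$z^d(z-1)^2+\lambda\big[1+(\tau+d)(z-1)\big]=0.$$

For small $\lambda>0$, there are $d$ roots near zero, and the other two satisfy $|z|^2=1-(\tau-1)\lambda+o(\lambda)<1$. Scaling both gains by any $t\in(0,1]$ preserves $\tau$ and (21). By Step 1, no root lies on the unit circle for any such $t$, since it would give a small solution that does not decay. By continuity, all roots lie inside the unit circle at $t=1$.

*Step 3: perturbations.* The state $(e_{k-d},\dots,e_{k+1})$ evolves by a continuous map of itself, $u_{0,k}$ and $o_k$. By Theorem 1, all trajectories with $\eta\le1$ eventually remain in one compact set. By Steps 1 and 2, the unperturbed system converges to zero uniformly on that set.

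Fix a small neighborhood of zero. There is then a fixed number of steps that takes the compact set into this neighborhood whenever $U_0+\eta\le\epsilon$, for some $\epsilon>0$. For such $U_0$ and $\eta$, every trajectory is eventually unsaturated, and Step 2 gives $\mathcal R\le C(U_0+\eta)$. For $U_0+\eta>\epsilon$, the claim follows from Theorem 1. ∎

**Remark.** For $d=0$ and $\nu^*>0$, condition (21) is equivalent to stability of the unsaturated linear loop.

### E. Closed-Loop Convergence of the RLSE

Call the pattern *exciting* if $v_{ij}^*=v_i^*-v_j^*$ is bounded on every edge and, for some $N$ and $\alpha>0$,

$$\sum_{k=l}^{l+N-1}v_{ij,k}^*(v_{ij,k}^*)^T\succeq\alpha I$$

for all edges and all large $l$. A circular pattern with distinct phases that turns by a fixed angle in $(0,\pi)$ per sample is exciting.

**Theorem 5.** Let the hypotheses of Theorem 4 hold. Suppose that the relative positions between UAVs in (7) are supplied by (4), with exact ranges and displacements. Suppose that all other estimation errors contribute at most $\eta$ to $|o_{i,k}|$. Then every trajectory has bounded enclosing error.

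If the pattern is exciting, there is also an $\epsilon>0$, independent of the initial states and estimates, with the following property. Whenever $U_0+\eta\le\epsilon$, all RLSE errors tend to zero exponentially, and $\limsup_k|e_k|\le C(U_0+\eta)$.

*Proof.* By (4), the error $\tilde p_k=\hat p_k-p_{ij,k}$ satisfies $\tilde p_k=\beta\Gamma_k\Gamma_{k-1}^{-1}\tilde p_{k-1}$. Hence

$$\tilde p_k=\Big(\Gamma_0^{-1}+\sum_{l=1}^k\beta^{-l}\delta_l\delta_l^T\Big)^{-1}\Gamma_0^{-1}\tilde p_0. \tag{22}$$

The inverse matrix in (22) is nonincreasing in the semidefinite order. Thus $\tilde p_k$ converges for every motion, and the contribution of the RLSE to $o_k$ tends to a constant $o^\infty$.

Put $e'=e+(k_pL)^{-1}o^\infty$. This shifted error obeys the same closed-loop equations, with estimation errors whose upper limit is at most $\eta$. Theorem 4 gives

$$\limsup_k|e_k'|\le C\big(U_0+\eta+\eta^{2^n}\big), \tag{23}$$

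which proves boundedness. Moreover,

$$\delta_k-v^*_{ij,k-1}=(e_i'-e_j')_k-(e_i'-e_j')_{k-1}.$$

If $U_0+\eta$ is small and the pattern is exciting, (23) shows that $\delta_k$ eventually satisfies the excitation inequality with $\alpha/2$ in place of $\alpha$. By (22), $\tilde p_k$ then decays at least as fast as a multiple of $\beta^k$. Hence $o^\infty=0$ and $e'=e$. ∎

## V. NUMERICAL EXAMPLE

The values in this section come from evaluating the formulas above; no simulation is involved. In [1], four UAVs form a ring with weights $1/3$, and $k_p=0.9$, $k_v=0.5$, $T=0.1$ s and $U=0.7$ m/s². Taking $a_{i0}=1/3$ gives $\lambda_n=5/3$.

| Tuning | $\tau$ (s) | $\nu^*$ (m/s) | $\chi$ |
|---|---|---|---|
| $k_p=0.9$, $d=0$ | 0.556 | 0.284 | 0.04 |
| $k_p=0.9$, $d=1$ | 0.456 | 0.214 | 0.24 |
| $k_p=0.25$, $d=1$ | 1.900 | 1.225 | 0.28 |

With the tuning of [1], Theorem 3(b) shows that a target no faster than $0.354$ m/s can make the error of an initially perfect formation unbounded. The maneuvering targets tested in [1] stay within a bounded distance of a constant-velocity path. The remark after Theorem 1 explains why such tests do not reveal the threshold. Lowering $k_p$ to $0.25$ makes Theorem 4 apply to every target of speed at most $1$ m/s, without raising the saturation level.

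## VI. CONCLUSION

This paper has characterized saturated linear enclosing control on connected undirected graphs in which every UAV estimates the target. A uniform ultimate bound exists at all levels of estimation error exactly when the target's velocity radius is less than $U(\min_i\tau_i-3T/2)$. In that range the worst error has order $\eta^{2^n}$ for large $\eta$. For PD laws satisfying (21), small accelerations and estimation errors give proportionally small tracking errors, and an exciting pattern then makes the noise-free RLSE converge.

The analysis is a worst-case one, and its constants are not optimized. The target filter and the pattern generator enter only through bounds and excitation properties of their outputs. Enforced UAV speed limits, Gaussian process noise, and teams in which some UAVs have no target estimate are left for future work.
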